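# A Short Proof of the Two-Level Preconditioning Bounds of Axelsson and Gustafsson

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a symmetric positive definite matrix be partitioned into $2\times2$ blocks with strengthened C-B-S constant $\gamma<1$. Axelsson and Gustafsson estimated the condition numbers of the diagonal block and full block preconditionings built from positive definite approximations of the diagonal blocks with known spectral bounds. We derive both of their theorems from one inequality, whose proof takes a few lines and has no free parameter and no case distinction. The scaling assumptions of the full block theorem are not needed.

Two of the printed formulas require correction: one in a sign, the other in the position of a maximum when the constants vary between elements. We prove the corrected statements and give counterexamples to the printed ones.

## 1. Introduction

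A two-level finite element basis splits the stiffness matrix of an elliptic problem into a block for the vertex nodes, a block for the other nodes, and a coupling block. Bank and Dupont [4] used the strengthened Cauchy–Bunyakowski–Schwarz (C-B-S) inequality to control the coupling. Axelsson and Gustafsson [2] allowed both diagonal blocks to be approximated. Their main results are Theorem 4.1 of [2], on diagonal block preconditioning, and Theorem 5.1 of [2], on full block incomplete factorization. Later accounts and related estimates can be found in [1], [3], [7], [8].

The two theorems contain four eigenvalue estimates, which are derived separately in [2]. In each, a weight is introduced in Young's inequality, determined from a quadratic equation, and substituted back. Our proof rests on two observations.

(i) All four estimates compare the energy $a(u+v,u+v)$ with a combination $\alpha\,a(u,u)+\beta\,a(v,v)$. They become one statement if $\alpha$ and $\beta$ may have either sign.

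(ii) The constants in this comparison are the roots of $(t-\alpha)(t-\beta)=\gamma^2t^2$. If this equation is used in place of its solution formula, both sides of the comparison follow from a single use of $2xy\le x^2+y^2$.

The inequality is proved in Section 3. The two theorems, numbered as in [2], follow in Sections 4 and 5. No result from [2] or elsewhere is used. Section 6 treats sharpness and the two corrections, and Section 7 compares the proof with earlier work.

## 2. Preliminaries

Let $V_1\oplus V_2$ be a finite-dimensional real space with a symmetric positive definite bilinear form $a$. Throughout, $u\in V_1$, $v\in V_2$ and $w=u+v$. We fix bases of $V_1$ and $V_2$ and identify functions with their coefficient vectors. The matrix of $a$ is then

$$\mathcal A=\begin{bmatrix}A&C\\ C^t&B\end{bmatrix}.$$

For a symmetric positive definite matrix $\mathcal C$, the condition number $\kappa(\mathcal C^{-1}\mathcal A)$ is the ratio of the largest to the smallest value of $w^t\mathcal Cw/w^t\mathcal Aw$, $w\ne0$.

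As in [2], the estimates are expressed in a constant $\gamma\in[0,1)$ such that

$$|a(u,v)|\le\gamma\,a(u,u)^{1/2}a(v,v)^{1/2}\qquad\forall u\in V_1,\ v\in V_2.\tag{2.1}$$

Such a constant exists by compactness, since $V_1\cap V_2=\{0\}$.

*Remark.* In the finite element application, (2.1) holds on every element with a constant independent of the mesh size. This is not needed for the theorems, but we recall the standard argument (cf. [4], [5]).

Let $a_l$ be the integral over the element $e_l$ of $\sum a_{ij}\partial_iw\,\partial_jw+bw^2$, with bounded coefficients, $[a_{ij}]$ uniformly positive definite and $b\ge0$. Suppose that each element, with its local space, is a similar copy of one of finitely many coarse elements, in a ratio at most $1$. Suppose also that $u$ is linear on $e_l$ and $v$ vanishes at the vertices.

The linear map $w\mapsto v$ annihilates constants. By finite dimensionality, $\|v\|_{H^1}\le c\,|w|_{H^1}$ on the coarse elements, and this persists when an element is shrunk. Hence $a_l(v,v)\le K a_l(u+v,u+v)$ with a uniform $K>1$. Replacing $u$ by $su$ and taking the discriminant in $s$ gives (2.1) for $a_l$ with $\gamma^2=1-1/K$. Summation and the Cauchy–Schwarz inequality give it for $a$.

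## 3. The Basic Inequality

For real $\alpha,\beta$ and $0\le\gamma<1$, put

$$f(t)=(t-\alpha)(t-\beta)-\gamma^2t^2 .$$

The leading coefficient is positive and $f(\alpha),f(\beta)\le0$. Hence $f$ has real roots $t_-\le t_+$, and both $\alpha$ and $\beta$ lie in $[t_-,t_+]$. Explicitly,

$$t_\pm(\alpha,\beta)=\frac1{1-\gamma^2}\left\{\frac{\alpha+\beta}2\pm\left[\Big(\frac{\alpha-\beta}2\Big)^2+\gamma^2\alpha\beta\right]^{1/2}\right\}.\tag{3.1}$$

**Lemma 3.1.** *Let $a$ be a symmetric positive semidefinite form satisfying (2.1) with $0\le\gamma<1$. Then, for all real $\alpha,\beta$,*

$$t_-\,a(w,w)\le\alpha\,a(u,u)+\beta\,a(v,v)\le t_+\,a(w,w).$$

*Proof.* Let $t$ be either root, and put $x=a(u,u)^{1/2}$, $y=a(v,v)^{1/2}$. Then

$$t\,a(w,w)-\alpha x^2-\beta y^2=(t-\alpha)x^2+(t-\beta)y^2+2t\,a(u,v).\tag{3.2}$$

By (2.1) and $f(t)=0$,

$$|2t\,a(u,v)|\le2\gamma|t|\,xy=2\sqrt{(t-\alpha)(t-\beta)}\;xy\le|t-\alpha|\,x^2+|t-\beta|\,y^2 .$$

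Since $\alpha,\beta\in[t_-,t_+]$, the expression (3.2) is $\ge0$ at $t_+$ and $\le0$ at $t_-$. $\square$

The lemma allows semidefinite forms, so it applies directly to singular element matrices.

## 4. Diagonal Block Preconditioning

Let $a=\sum_la_l$ be a finite sum of symmetric positive semidefinite element forms. Let $\mathcal D=\operatorname{diag}(\tilde A,\tilde B)$, where the symmetric positive definite matrices $\tilde A$, $\tilde B$ are assembled from element forms $\tilde a_l$, $\tilde b_l$. Thus

$$w^t\mathcal Dw=\sum_ld_l(w,w),\qquad d_l(w,w)=\tilde a_l(u,u)+\tilde b_l(v,v).$$

The hypotheses are that, with positive constants $a_l^{(i)},b_l^{(i)}$ and with $0\le\gamma_l<1$,

$$a_l^{(1)}\tilde a_l(u,u)\le a_l(u,u)\le a_l^{(0)}\tilde a_l(u,u),\qquad b_l^{(1)}\tilde b_l(v,v)\le a_l(v,v)\le b_l^{(0)}\tilde b_l(v,v),\tag{4.1}$$

$$|a_l(u,v)|\le\gamma_l\,a_l(u,u)^{1/2}a_l(v,v)^{1/2}.\tag{4.2}$$

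If only global bounds are known, the whole domain is treated as one element. Define

$$M_l=\frac{a_l^{(0)}+b_l^{(0)}}2+\left[\Big(\frac{a_l^{(0)}-b_l^{(0)}}2\Big)^2+\gamma_l^2a_l^{(0)}b_l^{(0)}\right]^{1/2},\qquad N_l=t_+\Big(\frac1{a_l^{(1)}},\frac1{b_l^{(1)}}\Big),$$

where $t_+$ is formed with $\gamma_l$.

**Theorem 4.1.** *Under (4.1) and (4.2),*

$$\kappa(\mathcal D^{-1}\mathcal A)\le\max_lM_l\cdot\max_lN_l .$$

*If the four constants in (4.1) do not depend on $l$ (the $\gamma_l$ may), then*

$$\kappa(\mathcal D^{-1}\mathcal A)\le\max_l\,M_lN_l.\tag{4.3}$$

*For arbitrary constants, (4.3) holds if $\mathcal D$ is assembled from the scaled forms $M_ld_l$.*

*Proof.* By (4.1),

$$\frac{a_l(u,u)}{a_l^{(0)}}+\frac{a_l(v,v)}{b_l^{(0)}}\le d_l(w,w)\le\frac{a_l(u,u)}{a_l^{(1)}}+\frac{a_l(v,v)}{b_l^{(1)}}.$$

Lemma 3.1, applied to the two outer members, gives

$$M_l^{-1}a_l(w,w)\le d_l(w,w)\le N_l\,a_l(w,w).\tag{4.4}$$

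Here $t_-(1/a_l^{(0)},1/b_l^{(0)})=M_l^{-1}$, because $t=1/s$ turns $f(t)=0$ into $(s-a_l^{(0)})(s-b_l^{(0)})=\gamma_l^2a_l^{(0)}b_l^{(0)}$. Both roots of this equation are positive, and the larger is $M_l$.

Summing (4.4) proves the first assertion. The second follows because $M_l$ and $N_l$ increase with $\gamma_l$, so that both maxima are attained on the same element. For the third, multiply (4.4) by $M_l$ before summing. $\square$

Taking the factor $b_l^{(0)}$ out of $M_l$ and $1/b_l^{(1)}$ out of $N_l$, and dropping the index $l$, we have

$$\begin{aligned}MN=\frac1{1-\gamma^2}\,\frac{b^{(0)}}{b^{(1)}}&\left[\frac12\Big(1+\frac{a^{(0)}}{b^{(0)}}\Big)+\Big\{\frac14\Big(1-\frac{a^{(0)}}{b^{(0)}}\Big)^2+\frac{a^{(0)}}{b^{(0)}}\gamma^2\Big\}^{1/2}\right]\\ \times&\left[\frac12\Big(1+\frac{b^{(1)}}{a^{(1)}}\Big)+\Big\{\frac14\Big(1-\frac{b^{(1)}}{a^{(1)}}\Big)^2+\frac{b^{(1)}}{a^{(1)}}\gamma^2\Big\}^{1/2}\right].\end{aligned}$$

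So (4.3) is exactly formula (4.3) of [2]. The proof in [2] sums the same element estimates, which in general yields only the product of the two maxima. Example 2 below shows that (4.3) can fail without a condition such as those in the theorem.

For $\tilde A=A$, $\tilde B=B$ we have $M=1+\gamma$ and $N=1/(1-\gamma)$. This gives the bound $(1+\gamma)/(1-\gamma)$ of [4].

## 5. Full Block Incomplete Factorization

Let $\tilde A=L_1L_1^t$ and $\tilde B=L_2L_2^t$ be positive definite. Ordering $V_2$ first, we have

$$\mathcal A=\begin{bmatrix}B&C^t\\ C&A\end{bmatrix},\qquad\mathcal F=\begin{bmatrix}L_2&0\\ CL_2^{-t}&L_1\end{bmatrix}\begin{bmatrix}L_2^t&L_2^{-1}C^t\\0&L_1^t\end{bmatrix}=\begin{bmatrix}\tilde B&C^t\\ C&\hat A\end{bmatrix},$$

where $\hat A=\tilde A+C\tilde B^{-1}C^t$. The preconditioner $\mathcal F$ is positive definite. Let $a_0,a_1,b_0,b_1$ be positive numbers such that, in the sense of quadratic forms,

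$$a_1\hat A\le A\le a_0\hat A,\qquad b_1\tilde B\le B\le b_0\tilde B .$$

**Theorem 5.1.** *Assume these inequalities and (2.1), and let $\mu_i$ be the eigenvalues of $\mathcal A^{-1}\mathcal F$. Then $\kappa(\mathcal F^{-1}\mathcal A)=\max_i\mu_i/\min_i\mu_i$, and*

$$\max_i\mu_i\le1+\frac1{1-\gamma^2}\left\{\frac{a_1^{-1}+b_1^{-1}}2-1+\left[\Big(\frac{a_1^{-1}-b_1^{-1}}2\Big)^2+(a_1^{-1}-1)(b_1^{-1}-1)\gamma^2\right]^{1/2}\right\},\tag{5.1}$$

$$\min_i\mu_i\ge1-\frac1{1-\gamma^2}\left\{1-\frac{a_0^{-1}+b_0^{-1}}2+\left[\Big(\frac{a_0^{-1}-b_0^{-1}}2\Big)^2+(1-a_0^{-1})(1-b_0^{-1})\gamma^2\right]^{1/2}\right\}.\tag{5.2}$$

*Proof.* The extreme $\mu_i$ are the extreme values of $w^t\mathcal Fw/a(w,w)$, which gives the formula for $\kappa$. Put $\alpha_j=a_j^{-1}-1$ and $\beta_j=b_j^{-1}-1$. Since $\mathcal F-\mathcal A=\operatorname{diag}(\tilde B-B,\hat A-A)$,

$$\alpha_0a(u,u)+\beta_0a(v,v)\le w^t(\mathcal F-\mathcal A)w\le\alpha_1a(u,u)+\beta_1a(v,v).$$

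By Lemma 3.1, $t_-(\alpha_0,\beta_0)\le\mu_i-1\le t_+(\alpha_1,\beta_1)$. By (3.1), these are (5.2) and (5.1). $\square$

The scaling assumptions $b_1\le1\le b_0<\gamma^{-2}$ and $a_1\le1\le a_0\le\gamma^{-2}$ of [2] have not been used.

The right side of (5.2) is positive exactly when $\gamma^2a_0b_0<1$. Indeed, $-1<\alpha_0\le t_+(\alpha_0,\beta_0)$, so $t_-(\alpha_0,\beta_0)>-1$ is equivalent to $f(-1)=(a_0b_0)^{-1}-\gamma^2>0$.

Two special cases from [2] can be read off.

*Case (i):* $\tilde B=B$ and $a_1\le1\le a_0<\gamma^{-2}$. For $\beta=0$ the roots of $f$ are $0$ and $\alpha/(1-\gamma^2)$. Hence

$$\kappa(\mathcal F^{-1}\mathcal A)\le\frac{a_1^{-1}-\gamma^2}{a_0^{-1}-\gamma^2}.\tag{5.3}$$

*Case (ii):* $\tilde B=B$ and $\tilde A=A$. Taking $v=B^{-1}C^tu$ in (2.1) gives $CB^{-1}C^t\le\gamma^2A$. So we may take $a_0=1$ and $a_1^{-1}=1+\gamma^2$, and (5.3) becomes $\kappa(\mathcal F^{-1}\mathcal A)\le1/(1-\gamma^2)$.

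## 6. Examples

*Example 1 (sharpness).* Let $0\le\gamma<1$, $0<a_1\le a_0$ and $0<b_1\le b_0$. Take $A=B=I_2$, $C=\gamma I_2$ and $\tilde B=\operatorname{diag}(b_0^{-1},b_1^{-1})$. With a diagonal $\tilde A$ the problem splits into two problems of order $2$, and

$$\det\left(t\begin{bmatrix}1&\gamma\\ \gamma&1\end{bmatrix}-\begin{bmatrix}\alpha&0\\0&\beta\end{bmatrix}\right)=f(t).$$

For $\tilde A=\operatorname{diag}(a_0^{-1},a_1^{-1})$, the eigenvalues of $\mathcal A^{-1}\mathcal D$ are $t_\pm(a_j^{-1},b_j^{-1})$, $j=0,1$. So (4.3), for one element with $a^{(j)}=a_j$ and $b^{(j)}=b_j$, is an equality.

If $\gamma^2a_0b_0<1$, then $\tilde A=\operatorname{diag}(a_0^{-1}-\gamma^2b_0,\ a_1^{-1}-\gamma^2b_1)$ is positive definite and gives $\hat A=\operatorname{diag}(a_0^{-1},a_1^{-1})$. The eigenvalues of $\mathcal A^{-1}\mathcal F$ are $1+t_\pm(\alpha_j,\beta_j)$, so (5.1) and (5.2) are both equalities.

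*Example 2 (the maximum in (4.3)).* Take a mesh with two basis functions whose supports share no element. Put $c_l=K>1$ on the support of the first and $c_l=1$ elsewhere. Let $\tilde a_l$ and $\tilde b_l$ be the restrictions of $c_la_l$ to $V_1$ and $V_2$.

All four constants in (4.1) can be taken as $1/c_l$, so $M_lN_l=(1+\gamma_l)/(1-\gamma_l)$ is independent of $K$. But $w^t\mathcal Dw/a(w,w)$ equals $K$ and $1$ on the two basis functions, so $\kappa(\mathcal D^{-1}\mathcal A)\ge K$. Hence (4.3) fails for large $K$.

*Example 3 (the sign in (5.2)).* In [2] the square root in (5.2) is preceded by a minus sign. Take the scalars $A=B=\tilde B=1$, $C=\gamma=\frac12$ and $\tilde A=\frac14$. Then $\hat A=\frac12$, and $a_0=2$, $a_1=b_0=b_1=1$ satisfy all the assumptions of [2].

The eigenvalues of $\mathcal A^{-1}\mathcal F$ are $1$ and $\frac13$. The printed formula claims $\min_i\mu_i\ge1$, whereas (5.2) gives $\frac13$. This is evidently a misprint, since the consequence (5.3) drawn in [2] agrees with the plus sign.

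## 7. Conclusions and Comparisons With Other Proofs

The proofs in [2] use four auxiliary weights, each found from its own quadratic equation. Three of them must lie in $(\gamma,\gamma^{-1})$. The formulas for the weights involve division by $\gamma$, by $a_1^{-1}-1$ and by $1-a_0^{-1}$, so that degenerate values need separate attention. The full block argument also relies on the scaling assumptions to fix the signs in a quotient. None of these steps occurs above: there is one quadratic, and the same two displayed lines prove all four estimates.

The ingredients are classical. For positive $\alpha,\beta$, the statement of Lemma 3.1 is equivalent to the element estimates in [2], and the block diagonal form of $\mathcal F-\mathcal A$ is also used there. Our contribution is the direct proof for weights of arbitrary sign, and the resulting reduction of both theorems to that lemma.

Reducing a block problem to a scalar $2\times2$ determinant is the idea behind the quadratic numerical range [10]. A scalar semidefiniteness test of the same kind is used for the standard eigenvalue problem in [9, Lemmas 3.2 and 3.3]. A proof by compression to the two components of an eigenvector would still have to show that the roots are monotone in the Rayleigh quotients and in the angle. Lemma 3.1 avoids this, because the extreme constants are inserted first.

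As we recall, two-level eigenvalue bounds are also expressed through roots of a quadratic in Notay's work [7], [8]. The analyses in [6] and [11] concern the two-level method with a symmetrized smoother and are stated in other constants. Our line-by-line comparison is with [2] only; we have not made one with the treatments in [1], [3], [7] and [8].
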